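\documentclass[a4paper,USenglish,cleveref,autoref,thm-restate]{lipics-v2021}

\hideLIPIcs
\nolinenumbers

\title{A Kruskal-style theorem for curried, $\lambda$-free HORPO}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc[500]{Theory of computation~Equational logic and rewriting}
\keywords{Higher-order term rewriting, simplification orderings, gap embedding, ordinal diagrams}

\usepackage{mathtools}

\newcommand{\lev}{\mathit{lev}}
\newcommand{\arrtype}{\Rightarrow}
\newcommand{\gap}{\rightarrow_{\mathtt{gap}}}
\newcommand{\lo}[1]{\lfloor #1 \rfloor}
\newcommand{\hi}[1]{\lceil #1 \rceil}
\newcommand{\sem}[1]{[\![ #1 ]\!]}
\newcommand{\up}{{\uparrow}}
\newcommand{\horpo}{\sqsupset}
\newcommand{\horpoeq}{\sqsupseteq}
\newcommand{\horporpo}{\mathrel{\sqsupset\!\!\sqsupset}}
\newcommand{\symb}[1]{\mathtt{#1}}
\newcommand{\afun}{\symb{f}}
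\newcommand{\bfun}{\symb{g}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\nf}{{\downarrow_\kappa}}

\begin{document}

\maketitle

\begin{abstract}
We show that HORPO for simply typed, curried terms (without $\lambda$, with lexicographic status, and with all arguments regarded) is contained in a \emph{simplification ordering}, once embedding is restricted by Friedman's gap condition with type levels as labels. Over a finite signature, its well-foundedness thus follows from a tree theorem, without computability. Over a single sort, no further rule $C[x] \to x$ can be added to this embedding without conflicting with some instance of HORPO. The containing ordering also orients the recursors of strictly positive inductive types, for suitable levels, and supports filters and logical constraints. Without filtering, it is an intersection of $k+1$ total quasi-orderings at level $k$; when the combinators are present, no monotonic extension of HORPO manages with fewer at all types of order $k$.
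\end{abstract}

\section{Introduction}

Our setting is that of Kop's variant~\cite{kop:24} of the higher-order recursive path ordering HORPO~\cite{jou:rub:99}. Terms are simply typed and have the form $a\ s_1 \cdots s_n$ with $n \geq 0$. The \emph{head} $a$ is a function symbol or a variable, and $s_1,\dots,s_n$ are the \emph{arguments}. Heads may be partially applied, and there is no $\lambda$. Familiarity with constrained rewriting~\cite{guo:kop:24} is needed only in the last section.

First-order path orderings are instances of one principle. By Kruskal's theorem~\cite{kru:60}, \emph{every} monotonic ordering with the subterm property is well-founded over a finite signature~\cite{der:82}. HORPO and its variants are instead proved well-founded one at a time, by computability. Blanqui, Jouannaud and Rubio~\cite{bla:jou:rub:06} point out that this yields less than Kruskal's theorem, which gives a well-quasi-ordering, and doubt whether a suitable tree theorem exists in the presence of binders.

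There is an obstacle even without binders. Let $\symb{lam} :: (\iota \arrtype \iota) \arrtype \iota$, $\symb{app} :: \iota \arrtype \iota \arrtype \iota$ and $\symb{w} :: \iota \arrtype \iota$. HORPO orients $\symb{w}\ x \to \symb{app}\ x\ x$, and hence the step
\[
\symb{w}\ (\symb{lam}\ \symb{w})\ \to\ \symb{app}\ (\symb{lam}\ \symb{w})\ (\symb{lam}\ \symb{w}).
\]
Replacing $\symb{app}\ (\symb{lam}\ \symb{w})$ by its subterm $\symb{w}$, which has the same type, closes a cycle. Here a function is extracted through a term of lower order, namely $\symb{lam}\ \symb{w}$. We will see that it suffices to forbid this kind of extraction.

\begin{definition}\label{def:simplification}
A \emph{level function} maps types to natural numbers so that $\lev(\sigma) < \lev(\sigma \arrtype \tau)$ and $\lev(\tau) \leq \lev(\sigma \arrtype \tau)$. The level of a term is that of its type.

A term $t$ is \emph{visible} in $s$ if there are terms $s = u_0, u_1, \dots, u_p = t$ with $p \geq 1$ such that, for $1 \leq q \leq p$, the term $u_q$ is an argument of $u_{q-1}$ and $\lev(u_q) \geq \lev(t)$. We write $C[s] \gap C[t]$ if $t$ is visible in $s$ and has the same type as $s$.

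A \emph{simplification ordering} is a monotonic strict ordering, relating terms of the same type, that contains $\gap$.
\end{definition}

The \emph{standard} level functions assign any levels to the sorts and put $\lev(\sigma \arrtype \tau) = \max(\lev(\sigma)+1,\lev(\tau))$. If all sorts have level $0$, this is the \emph{order} of a type. On fully applied first-order terms over one sort, $\gap^*$ is homeomorphic embedding.

Over a finite signature, every simplification ordering is well-founded (Section~\ref{sec:tree}). This is a typed form of Friedman's theorem~\cite{sim:85}. Our main result is that the notion is wide enough for higher-order termination: \emph{without filtering, the HORPO of~\cite{kop:24} is contained in a simplification ordering} (Theorem~\ref{thm:horpo}). So are the combinators and the recursors of strictly positive inductive types (Theorem~\ref{thm:recursors}). Section~\ref{sec:unconstrained} constructs this ordering. Section~\ref{sec:optimal} shows, over one sort, that the embedding admits no further rule $C[x] \to x$, and determines how close to total a monotonic extension of HORPO can be. Section~\ref{sec:lambda} obtains a well-quasi-ordering on the closed $\lambda$-terms of each type that is compatible with $\beta$ and with oriented left-linear rules. It is defined semantically; we do not obtain a syntactic embedding theorem for binders. Section~\ref{sec:constrained} gives a constrained reduction pair. As in~\cite{kop:24}, we consider only lexicographic status.

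Our ordering is built on a variant of Takeuti's ordinal diagrams~\cite{tak:57}, whose connection with gap embedding is due to Okada and Takeuti~\cite{oka:tak:87}. Ogawa~\cite{oga:95} used the gap condition as a termination criterion for term graph rewriting. The closest work is by Okada and Takahashi~\cite{oka:tak:19}, who ask how ordinal diagrams can be adapted to higher-order termination. They obtain monotonicity by intersecting the orderings of all indices, as we do up to a given level, and closure under substitution of numerals. Giving a typed term one measure per level is an idea of Howard~\cite{how:70}. The new ingredient here is to read a partial application in two ways, with the missing argument as either very small or very large. This makes diagrams compatible with the application of \emph{arbitrary} terms. The $\lambda$-free reduction orderings of~\cite{ben:21,hir:26} are untyped, so they cannot orient both $\symb{S}$ and $\symb{K}$. The ordering of Bhayat and Reger~\cite{bha:reg:20} orients the combinators but is not closed under all contexts.

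The following conventions apply throughout:
\begin{itemize}
\item $\iota$ is a sort and $\sigma,\tau,\rho$ are types; $\afun,\bfun$ are function symbols and $a,b$ are heads;
\item \emph{monotonic} means closed under all contexts, including those whose hole is applied;
\item for a set $\Sigma$ of heads, a \emph{$\Sigma$-term} is a term built from $\Sigma$; a \emph{finite signature} is a finite such set, variables included.
\end{itemize}

\section{Simplification orderings for curried systems}\label{sec:tree}

We fix a level function. For completeness we prove the form of Friedman's theorem that we need, by the usual iteration of Nash-Williams' minimal bad sequence argument~\cite{nas:63,sim:85}.

\begin{theorem}\label{thm:tree}
Let $\Sigma$ be finite. In every infinite sequence $t_0,t_1,\dots$ of $\Sigma$-terms of one type, there are $m < n$ with $t_n \gap^* t_m$.
\end{theorem}

\begin{proof}
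Define inductively $a\ s_1 \cdots s_n \hookrightarrow t$ if $t$, or a term visible in $t$, has the form $a\ t_1 \cdots t_n$ with $s_j \hookrightarrow t_j$ for all $j$. By induction on $s$, if $s \hookrightarrow t$ and the two terms have the same type, then $t \gap^* s$. By concatenating chains of arguments we also have:
\begin{equation}\label{eq:visible}
\text{if $s \hookrightarrow u$, $\lev(s) = \lev(u)$ and $u$ is visible in $t$, then $s \hookrightarrow t$.}
\end{equation}
An infinite sequence is \emph{bad} if it has no $m < n$ with $t_m \hookrightarrow t_n$. A set is \emph{good} if it contains no bad sequence. A union of two good sets is good. By Ramsey's theorem, every infinite sequence in a good set has an infinite subsequence in which each term is related to all later ones.

We prove the following by downward induction on $k$. \emph{Let $X$ be a set of $\Sigma$-terms that contains the arguments of all its members of level at least $k$. If its members of level below $k$ form a good set, then $X$ is good.} The case $k = 0$ gives the theorem. The claim is trivial for large $k$, because $\Sigma$-terms have only finitely many types.

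Assume the claim for $k+1$. It then suffices to show that the set $X_k$ of members of level $k$ is good. If not, choose a bad sequence $t_0,t_1,\dots$ in $X_k$ in which each $t_n$ has the least size possible given $t_0,\dots,t_{n-1}$. Let $Y \subseteq X$ be the least set that contains the arguments of every $t_n$, and those of its own members of level at least $k$. Each member of $Y$ of level $k$ is visible in some $t_n$.

These members form a good set. Otherwise, take a bad sequence $u_0,u_1,\dots$ among them, with $u_j$ visible in $t_{n_j}$. After dropping an initial segment, $n_0$ is the least of the $n_j$. By (\ref{eq:visible}), the sequence $t_0,\dots,t_{n_0-1},u_0,u_1,\dots$ is bad, which contradicts the choice of $t_{n_0}$.

So $Y$ is good, by the claim for $k+1$. Infinitely many $t_n$ have the same head and the same number of arguments. Passing to a subsequence once for each argument position, we find $m < n$ with $t_m \hookrightarrow t_n$, a contradiction.
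\end{proof}

\begin{corollary}\label{cor:simple}
Let $\Sigma$ be finite. Every simplification ordering is well-founded on $\Sigma$-terms, and its reflexive closure is a well-quasi-ordering on the $\Sigma$-terms of each type. For a monotonic, type-preserving relation $\to$ on $\Sigma$-terms, the following are equivalent:
\begin{enumerate}
\item $\to$ is contained in a simplification ordering on $\Sigma$-terms;
\item ${\to} \cup {\gap}$ is terminating;
\item ${\to} \cup {\gap}$ has no cycle.
\end{enumerate}
\end{corollary}

\begin{proof}
The first statement follows from Theorem~\ref{thm:tree}, transitivity and irreflexivity. It gives $1 \Rightarrow 2$, and $2 \Rightarrow 3$ is clear. For $3 \Rightarrow 1$, take the transitive closure.
\end{proof}

\section{An unconstrained path ordering with levels}\label{sec:unconstrained}

\subsection{Ingredients}

The set of heads may now be infinite. Besides a level function, we use the parameters of~\cite{kop:24}:
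\begin{itemize}
\item a \emph{precedence}: a quasi-ordering on function symbols with well-founded strict part $\rhd$ and equivalence $\equiv$, such that arities are bounded within each equivalence class;
\item a \emph{filter}: for each $\afun :: \sigma_1 \arrtype \dots \arrtype \sigma_m \arrtype \iota$ (of \emph{arity} $m$), a set $\pi(\afun) \subseteq \{1,\dots,m\}$ of \emph{regarded} positions. The filter is \emph{full} if all positions are regarded.
\end{itemize}
A variable regards all its positions, and forms a class of its own that is incomparable with the others. We extend $\rhd$ to a well-ordering of the set $P$ of all classes. We write $[a]$ for the class of $a$, and $m_p$ for the largest arity in $p \in P$. The filter extends to terms by recording which \emph{future} arguments are regarded:
\[
\pi(a\ s_1 \cdots s_n) = \{ j \geq 1 \mid n + j \in \pi(a) \}.
\]

\subsection{Diagrams}

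A \emph{diagram} is a finite expression $\alpha = p\langle e_1,\dots,e_n \rangle$ with $p \in P$ and $0 \leq n \leq m_p$. Each \emph{entry} $e_j$ is $\bot$, $\top$, or a pair $(k,\beta)$ of a level $k \in \Nat$ and a diagram $\beta$, called a \emph{child} of $\alpha$. Put
\[
A_i(\alpha) = \{ \beta \mid (k,\beta) \text{ is an entry of $\alpha$ for some } k \geq i \}.
\]
We define relations $>_i$ for $i \in \Nat \cup \{\infty\}$, with reflexive closures $\geq_i$. Entries are compared by $\top > (k,\beta) > \bot$ and $\top > \bot$, and by $(k,\beta) > (l,\beta')$ if $k > l$, or $k = l$ and $\beta >_k \beta'$. We let $p\langle \vec{e}\, \rangle >_\infty q\langle \vec{e}\,' \rangle$ if $p > q$, or $p = q$ and $\vec{e}$ is lexicographically greater than $\vec{e}\,'$. A list is greater than its proper prefixes. For $i \in \Nat$, we let $\alpha >_i \beta$ if one of the following holds:
\begin{description}
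\item[(Sub)] $\alpha' \geq_i \beta$ for some $\alpha' \in A_i(\alpha)$;
\item[(Up)] $\alpha >_{i+1} \beta$, and $\alpha >_i \beta'$ for all $\beta' \in A_i(\beta)$.
\end{description}
If $i$ is so large that $A_i(\alpha) = A_i(\beta) = \emptyset$, then $\alpha >_i \beta$ is defined to mean $\alpha >_\infty \beta$, which is consistent with the two clauses. The recursion is on the sum of the sizes, and then downward on $i$.

The next proof is the standard one for path orderings~\cite{kam:lev:80}, with $>_{i+1}$ in the role of the precedence.

\begin{lemma}\label{lem:linear}
Each $>_i$ with $i \in \Nat \cup \{\infty\}$ is a strict total ordering.
\end{lemma}

\begin{proof}
We prove this on every finite set $X$ of diagrams that is closed under children, by induction on its cardinality. If $X$ is nonempty, the children of its members form a smaller such set. So the entries of members of $X$ are totally ordered, and $>_\infty$ is a strict total ordering on $X$. The same then holds for $>_i$ with $i$ large. We pass from $i+1$ to $i$, each time by induction on the sum of the sizes.

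\emph{Transitivity.} Let $\alpha >_i \beta >_i \delta$. If the first step is by (Sub), then $\alpha' \geq_i \beta >_i \delta$ with $\alpha' \in A_i(\alpha)$, so $\alpha' >_i \delta$ and (Sub) applies. If the first is by (Up) and the second by (Sub), then $\alpha >_i \beta' \geq_i \delta$ with $\beta' \in A_i(\beta)$, and we use the induction hypothesis. If both are by (Up), then $\alpha >_{i+1} \delta$, and $\alpha >_i \beta >_i \delta'$ for all $\delta' \in A_i(\delta)$, so (Up) applies.

\emph{Irreflexivity.} Let $\alpha >_i \alpha$. This cannot be by (Up). If it is by (Sub), then $\alpha' >_i \alpha >_i \alpha'$ for a child $\alpha'$, so $\alpha' >_i \alpha'$, against the induction hypothesis.

\emph{Totality.} Let $\alpha \neq \beta$, and suppose that (Sub) applies in neither direction. By induction, $\alpha$ is above all of $A_i(\beta)$ and $\beta$ is above all of $A_i(\alpha)$. So (Up) applies in the direction given by $>_{i+1}$.
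\end{proof}

Repeated use of (Up) gives:

\begin{lemma}\label{lem:descent}
Let $h \leq j \leq \infty$ and $\alpha >_j \beta$. Suppose that $\alpha >_i \beta'$ whenever $h \leq i < j$ and $\beta' \in A_i(\beta)$. Then $\alpha >_i \beta$ for $h \leq i \leq j$.
\end{lemma}

\subsection{Relations}

A term $s = a\ s_1 \cdots s_n$ has a \emph{lower} and an \emph{upper} diagram:
\[
\lo{s} = [a]\langle e_1,\dots,e_n \rangle,
\qquad
\hi{s} = \begin{cases}
[a]\langle e_1,\dots,e_n,\top \rangle & \text{if $s$ has an arrow type,} \\
\lo{s} & \text{otherwise.}
\end{cases}
\]
Here $e_j = e(s_j)$ if $j \in \pi(a)$ and $e_j = \bot$ if not, where $e(u) = (\lev(u),\hi{u})$. We define:
\begin{itemize}
\item $s \gg t$ if $\lo{s} >_i \hi{t}$ for all $i \leq \lev(t)$;
\item $s \gtrdot t$ if $e(s) > e(t)$;
\item $s \approx t$ if $s,t$ have the same type, $\lo{s} = \lo{t}$ and $\pi(s) = \pi(t)$;
\item $s \succ t$ if $s,t$ have the same type, $s \gg t$ and $\pi(s) \supseteq \pi(t)$;
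\item $s \succeq t$ if $s \approx t$ or $s \succ t$.
\end{itemize}
The first two relations are auxiliary and may relate terms of different types. For the full filter, the conditions on $\pi$ are vacuous. Variables are treated like constants here, so we call a rule $\ell \to r$ \emph{oriented} if $\ell\gamma \succ r\gamma$ for all substitutions $\gamma$. Over a fixed finite signature, $s \succ t$ can be decided in polynomial time by tabulating the comparisons between subdiagrams.

\subsection{Properties}

The reason for having two diagrams is that supplying an argument moves them in opposite directions.

\begin{lemma}\label{lem:twoways}
Let $i \in \Nat$.
\begin{enumerate}
\item $\hi{s} \geq_i \lo{s}$ and $\lo{s\ u} >_i \lo{s}$.
\item $\hi{s} >_i \hi{s\ u}$ if $i > \lev(u)$ or $1 \notin \pi(s)$.
\item If $s \succeq t$ and $i \leq \lev(t)$, then $\hi{s} \geq_i \hi{t}$, strictly if $s \succ t$.
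\end{enumerate}
\end{lemma}

\begin{proof}
A diagram obtained from $\alpha$ by appending entries is greater in $>_\infty$ and has all entries of $\alpha$. So it is greater in every $>_i$, by (Sub) and Lemma~\ref{lem:descent}. This gives (1), and (3) follows.

For (2), the first difference between $\hi{s}$ and $\hi{s\ u}$ is that $\top$ is replaced by a smaller entry. Hence $\hi{s} >_\infty \hi{s\ u}$. Under either assumption, $A_j(\hi{s\ u}) = A_j(\hi{s})$ for all $j \geq i$, so Lemma~\ref{lem:descent} applies.
\end{proof}

The clauses that define HORPO now become derived rules. The essential one is (Appl).

\begin{lemma}\label{lem:rules}
Let $s = a\ s_1 \cdots s_n$ and $t = b\ t_1 \cdots t_m$.
\begin{description}
\item[(Select)] $s \gg t$ if, for a regarded argument $s_j$, either $s_j \succeq t$, or $s_j \gg t$ and $\lev(t) \leq \lev(s_j)$.
\item[(Appl)] $s \gg t\ u$ if $s \gg t$ and $s \gg u$.
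\item[(Copy)] $s \gg t$ if $a \rhd b$ and $s \gg t_j$ for all regarded arguments $t_j$.
\item[(Lex)] $s \gg t$ if $a \equiv b$, $s \gg t_j$ for all regarded arguments $t_j$, and there is $q \leq \min(n,m)$ in $\pi(a)$ such that $\pi(a)$ and $\pi(b)$ agree on $\{1,\dots,q\}$, $s_j \succeq t_j$ for all regarded $j < q$, and $s_q \gtrdot t_q$.
\item[(Entry)] $s \gtrdot s\ u$; and $s \gtrdot t$ if $s \gg t$ and $\lev(t) \leq \lev(s)$.
\end{description}
\end{lemma}

\begin{proof}
(Select) For $i \leq \lev(t)$ we have $\hi{s_j} \in A_i(\lo{s})$, and $\hi{s_j} \geq_i \hi{t}$ by Lemma~\ref{lem:twoways}. So (Sub) applies.

(Appl) Let $k = \lev(u)$, so $k < \lev(t)$. For $k < i \leq \lev(t)$, Lemma~\ref{lem:twoways}(2) gives
\[
\lo{s} >_i \hi{t} >_i \hi{t\ u}.
\]
In particular this holds for $i = k+1$. For $i \leq k$, a member of $A_i(\hi{t\ u})$ is either $\hi{u}$ or a member of $A_i(\hi{t})$. In both cases it is below $\lo{s}$ in $>_i$. So $\lo{s} >_i \hi{t\ u}$ for $i \leq k$ as well, by Lemma~\ref{lem:descent}. As $\lev(t\ u) \leq \lev(t)$, all required levels are covered.

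(Copy) and (Lex) In both cases $\lo{s} >_\infty \hi{t}$. For (Lex), this is because the entries before position $q$ decrease weakly by Lemma~\ref{lem:twoways}(3), and entry $q$ decreases strictly. A member of $A_i(\hi{t})$ is $\hi{t_j}$ for a regarded $t_j$ with $i \leq \lev(t_j)$, so it is below $\lo{s}$ in $>_i$. We conclude with Lemma~\ref{lem:descent}.

(Entry) If the level drops, there is nothing to prove. Otherwise, use Lemma~\ref{lem:twoways}(2) with $i = \lev(s) > \lev(u)$ for the first claim, and Lemma~\ref{lem:twoways}(1) for the second.
\end{proof}

\begin{theorem}\label{thm:order}
The relation $\succ$ is a strict ordering, $\approx$ is a monotonic equivalence, $\succeq$ is a monotonic quasi-ordering, and ${\succeq} \cdot {\succ} \cdot {\succeq} \subseteq {\succ}$. If the filter is full, then $\succ$ is a simplification ordering.
\end{theorem}

\begin{proof}
Transitivity and irreflexivity of $\succ$ follow from Lemma~\ref{lem:linear} and $\hi{t} \geq_i \lo{t}$. Equivalent terms have the same type, diagrams and filter, which gives compatibility. For monotonicity we consider the two sides of an application.
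\begin{itemize}
\item If $s \approx t$, then $s\ u \approx t\ u$, since the same entry is appended to both lower diagrams. Let $s \succ t$. Then $\pi(s\ u) \supseteq \pi(t\ u)$, and $s\ u \gg t$ by Lemma~\ref{lem:twoways}(1). If $1 \notin \pi(t)$, then $s\ u \gg t\ u$ by Lemma~\ref{lem:twoways}(2). Otherwise also $1 \in \pi(s)$, so $s\ u \gg u$ by (Select) and $s\ u \gg t\ u$ by (Appl). In both cases $s\ u \succ t\ u$.
\item Let $u \succeq v$. If $u \approx v$ or $1 \notin \pi(s)$, then $s\ u \approx s\ v$. Otherwise $u \gtrdot v$ by (Entry), and $s\ u \succ s\ v$ by (Select) and (Lex) at the last argument.
\end{itemize}
For the full filter, these cases show that $\succ$ is monotonic. Moreover, if $t$ is visible in $s$, then $s \gg t$ by (Select) and induction on the length of the chain of arguments. Hence $\succ$ contains $\gap$.
\end{proof}

\subsection{Inclusion of HORPO}

We recall the relations of~\cite{kop:24}, writing $\sim$ for the equivalence. They identify all sorts, so we assume a single sort for the next theorem. Call $s = a\ s_1 \cdots s_n$ and $t = b\ t_1 \cdots t_n$ \emph{parallel} if $a \equiv b$ and the two heads have the same type and filter.
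\begin{itemize}
\item $s \sim t$ if $s,t$ are parallel and $s_j \sim t_j$ for all regarded $j$.
\item $s \horpoeq t$ if $s \sim t$ or $s \horpo t$.
\item $s \horpo t$ if $s,t$ have the same type and $s \horporpo t$, or if they are parallel and $s_j \horpoeq t_j$ for all regarded $j$, with $s_j \horpo t_j$ for at least one of these.
\item $s \horporpo t$ if $s = \afun\ s_1 \cdots s_n$, all positions of $\afun$ after $n$ are regarded, and one of the following holds:
\begin{description}
\item[(Rpo-select)] $s_j \horpoeq t$ for a regarded argument $s_j$;
\item[(Rpo-appl)] $t = t_0\ t_1 \cdots t_m$ and $s \horporpo t_j$ for $0 \leq j \leq m$;\footnote{The definition in~\cite{kop:24} starts this range at $1$. The premise for $t_0$ is clearly intended, and is used in the well-foundedness proof there.}
\item[(Rpo-copy)] $t = \bfun\ t_1 \cdots t_m$ with $\afun \rhd \bfun$, and $s \horporpo t_j$ for all regarded $t_j$;
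\item[(Rpo-lex)] $t = \bfun\ t_1 \cdots t_m$ with $\afun \equiv \bfun$, and for some $q \leq \min(n,m)$ in $\pi(\afun)$: the two filters agree on $\{1,\dots,q\}$, $s_j \sim t_j$ for regarded $j < q$, $s_q \horpo t_q$, and $s \horporpo t_j$ for regarded $t_j$ with $j > q$.
\end{description}
\end{itemize}

\begin{theorem}\label{thm:horpo}
Assume a single sort. For every level function, precedence and filter, ${\horpoeq} \subseteq {\succeq}$ and ${\horpo} \subseteq {\succ}$. If the filter is full, then HORPO is thus contained in a simplification ordering, and every rule with $\ell \horpo r$ is oriented.
\end{theorem}

\begin{proof}
We show that $\sim$, $\horpo$ and $\horporpo$ are contained in $\approx$, $\succ$ and $\gg$ respectively, by mutual induction on derivations.
\begin{itemize}
\item If $s \sim t$, then by induction the lower diagrams have the same entries. They also have the same class, and $\pi(s) = \pi(t)$.
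\item If $s \horpo t$ by the clause for parallel terms, then $\pi(s) = \pi(t)$. We have $s \gg t_j$ for all regarded $t_j$ by (Select). At a position that decreases strictly, (Entry) and (Lex) give $s \gg t$.
\item If $s \horpo t$ because $s \horporpo t$, then $s \gg t$ by induction. All future arguments of $s$ are regarded, so $\pi(s) \supseteq \pi(t)$.
\item The four clauses for $\horporpo$ follow from (Select), (Appl), (Copy) and (Lex). In the last case, $s_q \gtrdot t_q$ comes from (Entry), and $s \gg t_j$ for regarded $j \leq q$ from (Select).
\end{itemize}
For the full filter, the same induction proves the inclusions for $s\gamma$ and $t\gamma$. The only change is for parallel terms headed by a variable, where we use that $\approx$ and $\succ$ are monotonic.
\end{proof}

The proofs of Theorems~\ref{thm:order} and~\ref{thm:horpo} use only induction on finite objects. With the full filter and a finite signature, well-foundedness of HORPO now follows from Corollary~\ref{cor:simple}, just as in the first-order case. It is even preserved when $\gap$ is added.

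\subsection{Inductive types}

Let the filter be full. By (Select) and (Appl), the combinator rules
\[
\symb{I}\ x \to x, \qquad \symb{K}\ x\ y \to x, \qquad \symb{S}\ x\ y\ z \to x\ z\ (y\ z)
\]
are oriented at all types, for every precedence. Giving the sorts different levels, we can also treat recursion over infinitely branching data. The computability path ordering uses a separate notion of accessibility for this~\cite{bla:jou:rub:15}.

Let $\iota_1,\dots,\iota_r$ be sorts, each with finitely many constructors $\symb{c} :: \sigma_1 \arrtype \dots \arrtype \sigma_n \arrtype \iota$. They are \emph{strictly positive} if each $\sigma_j$ is either built from sorts that precede $\iota$, or is \emph{recursive}: of the form $\rho_1 \arrtype \dots \arrtype \rho_q \arrtype \iota$, with $q \geq 0$ and the $\rho_l$ built from sorts that precede $\iota$.

Fix $\iota$ and a result type $\tau$. Let $\sigma$ range over $\iota$ and the recursive argument types of its constructors, and let $\sigma[\tau]$ be $\sigma$ with the final $\iota$ replaced by $\tau$. The symbol $\symb{rec}_\sigma$ takes an argument of type $\sigma$ and a branch $z_{\symb{c}}$ for each constructor, and returns a result of type $\sigma[\tau]$. The \emph{recursor rules} are
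\begin{align*}
\symb{rec}_\iota\ (\symb{c}\ x_1 \cdots x_n)\ \vec{z}
&\to z_{\symb{c}}\ x_1 \cdots x_n\ (\symb{rec}_{\sigma_{j_1}}\ x_{j_1}\ \vec{z}\,) \cdots (\symb{rec}_{\sigma_{j_l}}\ x_{j_l}\ \vec{z}\,), \\
\symb{rec}_\sigma\ x\ \vec{z}\ y_1 \cdots y_q
&\to \symb{rec}_\iota\ (x\ y_1 \cdots y_q)\ \vec{z} \qquad (q \geq 1),
\end{align*}
where $j_1,\dots,j_l$ are the recursive positions of $\symb{c}$. For the natural numbers, these rules and the combinators form G\"odel's T.

\begin{theorem}\label{thm:recursors}
For strictly positive $\iota_1,\dots,\iota_r$, there are a standard level function and a precedence for which the simplification ordering $\succ$ orients the combinator rules and the recursor rules at all result types.
\end{theorem}

\begin{proof}
Choose the levels of the sorts in turn. Take $\lev(\iota)$ above the levels of all non-recursive $\sigma_j$ and all $\rho_l$ in its constructors. Then every constructor argument has level at most $\lev(\iota)$. For each $\iota$ and $\tau$, make the finitely many symbols $\symb{rec}_\sigma$ equivalent. Let $s$ be an instance of a left-hand side; we use the names of the variables for their instances.

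In the first rule, (Select) gives $\symb{c}\ \vec{x} \gg x_j$, then $s \gg x_j$, and also $s \gg z$ for each branch $z$. By (Entry), $\symb{c}\ \vec{x} \gtrdot x_j$. So $s \gg \symb{rec}_{\sigma_j}\ x_j\ \vec{z}$ for recursive $j$ by (Lex), and we finish with (Appl).

In the second rule, $s \gg x\ \vec{y}$ by (Select) and (Appl), and $x \gtrdot x\ \vec{y}$ by (Entry) and transitivity. So (Lex) applies at the first position.
\end{proof}

The HORPO of~\cite{kop:24} does not orient these rules in general. For a constructor $\symb{lim} :: (\symb{nat} \arrtype \symb{ord}) \arrtype \symb{ord}$, it cannot select $x$ from the argument $\symb{lim}\ x$.

\subsection{Infinite signatures}

For filters and infinite signatures, including those with unbounded levels, we adapt the accessibility argument for ordinal diagrams~\cite{tak:57}.

\begin{theorem}\label{thm:wellfounded}
Every $>_i$ with $i \in \Nat$ is a well-ordering. Hence $\succ$ is well-founded for every choice of the ingredients.
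\end{theorem}

\begin{proof}
Let $F_0$ be the set of all diagrams. Let $W_i$ consist of those members of $F_i$ that start no infinite $>_i$-descending sequence within $F_i$. Put $F_{i+1} = \{ \alpha \in F_i \mid A_i(\alpha) \subseteq W_i \}$ and $F_\infty = \bigcap_i F_i$.

(1) \emph{If $\alpha \in F_i$, then $A_i(\alpha) \subseteq F_i$.} This is trivial for $i = 0$. If it holds for $i$, then $W_i \subseteq F_{i+1}$, because the members of $A_i(\alpha)$ are below $\alpha$ in $>_i$. So for $\alpha \in F_{i+1}$ we have $A_{i+1}(\alpha) \subseteq A_i(\alpha) \subseteq W_i \subseteq F_{i+1}$.

(2) \emph{$W_{i+1} \subseteq W_i$.} We use induction on $\alpha \in W_{i+1}$ along $>_{i+1}$. By a side induction on size, we show that every $\beta \in F_i$ with $\alpha >_i \beta$ is in $W_i$. In case (Sub), this follows from $A_i(\alpha) \subseteq W_i$. In case (Up), we get $A_i(\beta) \subseteq W_i$ from (1) and the side induction. So $\beta \in F_{i+1}$ and $\alpha >_{i+1} \beta$, and the main induction hypothesis applies.

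(3) \emph{$>_\infty$ is well-founded on $F_\infty$.} Every entry $(k,\beta)$ of a member of $F_\infty$ has $\beta \in W_k$. These entries, with $\bot$ and $\top$, are well-ordered. Moreover, $P$ is well-ordered, and for each $p$ the lists have bounded length.

(4) \emph{$F_\infty \subseteq W_i$ for all $i$.} We use induction on $\alpha \in F_\infty$ along $>_\infty$. By a side induction on the size of $\beta$, we show for all $i$ that $\beta \in F_i$ and $\alpha >_i \beta$ imply $\beta \in W_i$. Whenever $\beta \in F_j$ and $\alpha >_j \beta$ holds by (Up), we get $\beta \in F_{j+1}$ and $\alpha >_{j+1} \beta$ as in (2). We repeat this step, starting from $j = i$. If we reach a $j$ where (Sub) holds, then $\beta \in W_j$ since $A_j(\alpha) \subseteq W_j$, and $\beta \in W_i$ by (2). Otherwise $\beta \in F_\infty$ and $\alpha >_\infty \beta$, so the main induction hypothesis applies.

If all children of a diagram lie in every $W_i$, then the diagram lies in $F_\infty$. So by (4) and induction on size, every diagram lies in every $W_i$. Finally, $s \succ t$ implies $\hi{s} >_0 \hi{t}$.
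\end{proof}

\section{Optimality}\label{sec:optimal}

In this section the filter is full.

\subsection{Embedding}

The relation $\gap$ is more restricted than the ordinary subterm property in two ways. It does not pass through lower levels, and it does not take a function away from its arguments. Both restrictions are necessary, for each individual context.

\begin{theorem}\label{thm:maximal}
Assume a single sort, and let $\lev$ be the order. Let $C \neq \Box$ be a context without variables that has the same type as its hole, and in which the hole is not visible. Then there are a finite signature and a precedence for which $\horpo$, $\gap$ and rewriting with $C[x] \to x$ together have a cycle.
\end{theorem}

\begin{proof}
Let the type be $\sigma = \sigma_1 \arrtype \dots \arrtype \sigma_m \arrtype \iota$. Add fresh symbols $\symb{c}_l :: \sigma_l$ above those of $C$, and a fresh symbol $\symb{w} :: \sigma$ above all others.

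First suppose that the hole is applied, in a maximal subterm $\Box\ v_1 \cdots v_p$ with $p \geq 1$. By (Rpo-copy), $\symb{c}_1 \horpo v_1$ and $\symb{w}\ \vec{\symb{c}} \horporpo v_l$ for all $l$. So $\symb{w}\ \vec{\symb{c}} \horporpo \symb{w}\ \vec{v}$ by (Rpo-lex). The term $C[\symb{w}]\ \vec{\symb{c}}$ is built by application from $\symb{w}\ \vec{v}$ and symbols below $\symb{w}$. Hence
\[
\symb{w}\ \vec{\symb{c}}\ \horpo\ C[\symb{w}]\ \vec{\symb{c}}\ \to\ \symb{w}\ \vec{\symb{c}}.
\]

Otherwise, the hole is reached by a chain of arguments. As it is not visible, $C = C_1[C_2]$ where $C_2$ has a type $\tau$ with $\lev(\tau) < \lev(\sigma)$. Some $\sigma_j$ has level $\lev(\sigma) - 1 \geq \lev(\tau)$. Add $\symb{in} :: \tau \arrtype \sigma_j$ and $\symb{out} :: \sigma_j \arrtype \tau$ below $\symb{w}$. Then $\symb{out}\ (\symb{in}\ t) \gap t$ for all $t :: \tau$. Let $u_j = \symb{in}\ C_2[\symb{w}]$, and $u_l = \symb{c}_l$ for $l \neq j$. Using (Rpo-select), (Rpo-copy) and (Rpo-appl) for the first step, we obtain
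\[
\symb{w}\ \vec{u}\ \horpo\ C_1[\symb{out}\ u_j]\ \vec{u}\ \gap\ C[\symb{w}]\ \vec{u}\ \to\ \symb{w}\ \vec{u}. \qedhere
\]
\end{proof}

\subsection{Totality}

The first-order lexicographic path ordering extends to a monotonic well-ordering of the ground terms. For HORPO, one more total ordering is needed with each level.

\begin{theorem}\label{thm:upper}
Let the filter be full, and let $s,t$ have the same type, of level $k$. Then $s \succeq t$ if and only if $\lo{s} \geq_0 \lo{t}$ and $\hi{s} \geq_i \hi{t}$ for $1 \leq i \leq k$. So on this type, $\succeq$ is an intersection of $k+1$ total, well-founded quasi-orderings.
\end{theorem}

\begin{proof}
Necessity follows from Lemma~\ref{lem:twoways}(1). For sufficiency, if one of the comparisons is an equality then $s \approx t$, so let them all be strict. For a sort, this is the definition of $s \succ t$. So consider an arrow type, where $k \geq 1$.

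Call a diagram an \emph{extension} if it is obtained from $\lo{s}$ by appending zero or more entries. Every extension is $\geq_0 \lo{s}$, as in Lemma~\ref{lem:twoways}(1). Every subdiagram of $\lo{t}$, including $\lo{t}$ itself, is below $\lo{s}$ in $>_0$, so it is not an extension. Since $\lo{s}$ has no entry $\top$, the diagram $\hi{t}$ is not an extension either.

We claim that $\hi{s} >_i \beta$ implies $\lo{s} >_i \beta$, for all $i$ and all subdiagrams $\beta$ of $\hi{t}$. For $i = \infty$, this holds because $\hi{s} >_\infty \beta \geq_\infty \lo{s}$ would make $\beta$ an extension. For finite $i$, it follows by induction on $\beta$ and then downward on $i$, since $A_i(\hi{s}) = A_i(\lo{s})$.

Hence $\lo{s} >_i \hi{t}$ for $1 \leq i \leq k$. The children of $\hi{t}$ are those of $\lo{t}$, so (Up) also gives $\lo{s} >_0 \hi{t}$. The last statement follows from Theorem~\ref{thm:wellfounded}.
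\end{proof}

For the lower bound, let $\tau_0 = \iota$ and $\tau_{j+1} = \tau_j \arrtype \tau_j$, so that $\tau_k$ has order $k$. By diagonalization we construct the standard obstruction to small dimension of Dushnik and Miller~\cite{dus:mil:41}.

\begin{theorem}\label{thm:lower}
Assume a single sort, a constant of that sort, and $\symb{I},\symb{K},\symb{S}$ at all types. Let $\geq$ be a monotonic quasi-ordering on ground terms whose strict part $>$ contains $\horpo$, for the full filter and some precedence. Then on the type $\tau_k$, the relation $\geq$ is not an intersection of fewer than $k+1$ total quasi-orderings.
\end{theorem}

\begin{proof}
Ground instances of the combinator rules decrease strictly. So by bracket abstraction, for every term $t$ whose only variable is $y$, there is a ground $d$ with $d\ u > t[y := u]$ for all ground $u$. Also, $\symb{K}\ u\ v$ is above both $u$ and $v$ if these have the same type. So finitely many terms of one type have an upper bound.

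Fix ground terms $c_j :: \tau_j$. For $u :: \tau_j$ and $l \geq j$, let $u^{(l)} :: \tau_l$ be $\symb{K}\ (\cdots (\symb{K}\ u))$ with $l - j$ occurrences of $\symb{K}$. For $v :: \tau_k$ and $j \leq k$, let $v|_j = v\ c_{k-1} \cdots c_j :: \tau_j$. Then $u^{(k)}|_j \geq u$ for $u :: \tau_j$.

We define $d_j :: \tau_j$ and $s_j = d_j^{(k)}$ for $j = k,\dots,0$ in turn. Let $w_j :: \tau_k$ be an upper bound of $s_{j+1},\dots,s_k$, arbitrary if $j = k$. For $j \geq 1$ and $u :: \tau_{j-1}$, put $B_j[u] = \symb{K}\ w_j\ u^{(k)}$, and choose $d_j$ such that
\[
d_j\ u > (B_j[u]|_j)\ u \qquad \text{for all ground } u :: \tau_{j-1}.
\]
For $j = 0$, take $d_0 = \symb{I}\ (w_0|_0)$.

Now let $t_0 = w_0$. For $j \geq 1$, let $t_j = B_j[u_j]$, where $u_j$ is an upper bound of $d_0^{(j-1)},\dots,d_{j-1}^{(j-1)}$. Then $t_j \geq s_i$ whenever $i \neq j$. Suppose that $t_j \geq s_j$. Then $t_j|_j \geq d_j$. For $j = 0$ this contradicts $d_0 > t_0|_0$. For $j \geq 1$ it gives $(t_j|_j)\ u_j \geq d_j\ u_j > (t_j|_j)\ u_j$, again a contradiction.

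So if $\geq$ is an intersection of total quasi-orderings, then for each $j$ one of them puts $s_j$ strictly above $t_j$. None can do so for two indices $i \neq j$, as it would have $s_j > t_j \geq s_i > t_i \geq s_j$.
\end{proof}

\section{Abstraction}\label{sec:lambda}

We now use Theorem~\ref{thm:upper} to obtain a well-quasi-ordering in the presence of binders. Let the filter be full, and add fresh symbols $\symb{I},\symb{K},\symb{S}$, $\symb{c}_\sigma :: \sigma$ and $\symb{abs} :: (\sigma \arrtype \tau) \arrtype \tau \arrtype \sigma \arrtype \tau$ at all types, each in its own precedence class. Orientation of rules refers to this extended signature. We interpret a $\lambda$-term by a set of curried terms that bound it. The second argument of $\symb{abs}$ records one instance of the body, as in Gandy's proof of strong normalization~\cite{gan:80}.

\begin{theorem}\label{thm:lambda}
On simply typed $\lambda$-terms there are a quasi-ordering $\geq_\lambda$ and a well-founded ordering ${>_\lambda} \subseteq {\geq_\lambda}$, with ${\geq_\lambda} \cdot {>_\lambda} \cdot {\geq_\lambda} \subseteq {>_\lambda}$, such that:
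\begin{enumerate}
\item both are closed under substitutions and under all contexts, including abstractions;
\item $>_\lambda$ contains $\beta$-reduction and every left-linear, $\lambda$-free rule oriented by $\succ$ with the full filter;
\item $\geq_\lambda$ is a well-quasi-ordering on the closed terms of each type.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $U_\sigma$ consist of the nonempty, $\succeq$-upward closed sets of ground curried terms of type $\sigma$, and let $\up$ denote upward closure. Put $X \geq Y$ if $X \subseteq Y$. Put $X > Y$ if every $s \in X$ has some $t \in Y$ with $s \succ t$. Then $>$ is transitive, contained in $\geq$ and compatible with it. It is well-founded by Theorem~\ref{thm:wellfounded}. For a valuation $\theta$ that maps variables of type $\sigma$ into $U_\sigma$, define
\begin{gather*}
\sem{x}\theta = \theta(x), \qquad \sem{\afun}\theta = \up\afun, \qquad
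\sem{M\ N}\theta = \up\{ s\ u \mid s \in \sem{M}\theta,\ u \in \sem{N}\theta \}, \\
\sem{\lambda x^\sigma. M}\theta = \up\{ \symb{abs}\ d\ v \mid v \in \sem{M}\theta[x \mapsto \up\symb{c}_\sigma],\ \
d\ u \in \sem{M}\theta[x \mapsto \up u] \text{ for all } u :: \sigma \}.
\end{gather*}

These sets are nonempty. To see this, let $M^\circ$ be the curried term obtained homomorphically from $(\lambda x^\sigma. M)^\circ = \symb{abs}\ ([x]M^\circ)\ (M^\circ[x := \symb{c}_\sigma])$, where $[x]$ is bracket abstraction with $\symb{I},\symb{K},\symb{S}$. The combinator rules are oriented, so $([x]t)\gamma\ u \succ t(\gamma[x \mapsto u])$. By induction on $M$, it follows that $M^\circ\gamma \in \sem{M}\theta$ whenever $\gamma(y) \in \theta(y)$ for all $y$. Two further inductions on $M$ show that $\sem{M}\theta$ grows with the sets $\theta(y)$, and that $\sem{M[x := N]}\theta = \sem{M}\theta[x \mapsto \sem{N}\theta]$.

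Let $M \geq_\lambda N$ if $\sem{M}\theta \geq \sem{N}\theta$ for all $\theta$, and likewise for $>_\lambda$.

(1) Closure under substitutions follows from the last equation. Closure under application follows from monotonicity of $\succ$. If $M \geq_\lambda M'$, every generator $\symb{abs}\ d\ v$ for $\lambda x. M$ is also one for $\lambda x. M'$. If $M >_\lambda M'$, we can moreover replace $v$ by a strictly smaller term, which makes the generator strictly smaller.

(2) A member of $\sem{(\lambda x. M)\ N}\theta$ is $\succeq \symb{abs}\ d\ v\ u$ for a generator $\symb{abs}\ d\ v$ and some $u \in \sem{N}\theta$. By (Select) and (Appl),
\[
\symb{abs}\ d\ v\ u \succ d\ u \in \sem{M}\theta[x \mapsto \up u] \subseteq \sem{M[x := N]}\theta.
\]
If $\ell$ is linear and $\lambda$-free, then every member of $\sem{\ell}\theta$ is $\succeq \ell\gamma$ for some $\gamma$ with $\gamma(y) \in \theta(y)$ for all $y$. For an oriented rule we then have $\ell\gamma \succ r\gamma \in \sem{r}\theta$.

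(3) We use standard facts about better-quasi-orderings~\cite{nas:65,mar:94}: every subset of a finite product of well-orderings is better-quasi-ordered, and the downward closed subsets of a better-quasi-ordering are well-quasi-ordered by inclusion. By Theorem~\ref{thm:upper}, this applies to the ground terms of type $\sigma$ modulo $\approx$. Taking complements, $(U_\sigma,\geq)$ is a well-quasi-ordering. The interpretation of a closed term does not depend on $\theta$, so the claim follows.
\end{proof}

The rules of Theorem~\ref{thm:recursors} are left-linear. So Theorem~\ref{thm:lambda} applies to them, and in particular to G\"odel's T with unrestricted $\beta$-reduction.

\section{A constrained path ordering for LCSTRSs}\label{sec:constrained}

Finally, we give syntactic criteria for open terms under a constraint, following the pattern of~\cite{kop:24}. The level function and the filter are arbitrary again.

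\subsection{Ingredients}

Consider a Logically Constrained Simply Typed Rewriting System~\cite{guo:kop:24}, with calculation relation $\to_\kappa$. We assume a well-founded ordering $\blacktriangleright$ on the values of each theory sort, expressible in constraints. The precedence must put the values below all other function symbols, and have $v \rhd w$ whenever $v \blacktriangleright w$.

Fix a constraint $\varphi$ and a set $L$ of variables of theory sorts. A substitution $\gamma$ is \emph{admissible} if it respects $\varphi$ and maps $L$ to ground theory terms; we write $\hat{s}$ for $(s\gamma)\nf$. A relation $R$ \emph{covers} a judgment about $s$ and $t$ if $\hat{s} \mathrel{R} \hat{t}$ for all admissible $\gamma$. By the definition in~\cite{kop:24}, a weak and a strict family of judgments form a \emph{constrained reduction pair} if they are covered by relations $R_1$ and $R_2$ respectively, where $R_1$ is reflexive, monotonic and contains $\to_\kappa$, $R_2$ is well-founded, and $R_1 \cdot R_2 \subseteq R_2^+$. The pair is \emph{strongly monotonic} if $R_2$ is monotonic too.

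\subsection{Relations}

An \emph{$L$-term} is a theory term of base type whose variables are in $L$. A term is \emph{rigid} if it contains a non-theory symbol. The judgments $\vdash s \mathrel{R} t$, for $R \in \{\succeq,\succ,\gg,\gtrdot\}$, are generated by the following clauses. For $\succeq$ and $\succ$, the terms must have the same type.
\begin{description}
\item[(C-theory)] For $L$-terms $s,t$: $\vdash s \succ t$ if $\varphi$ entails $s \blacktriangleright t$, and $\vdash s \succeq t$ if it entails $s \blacktriangleright t \vee s = t$.
\item[(C-weak)] $\vdash s \succeq t$ if $s\nf = t\nf$ or $\vdash s \succ t$.
\item[(C-args)] $\vdash s \succeq t$ if $s$ is rigid, $s,t$ are parallel, and $\vdash s_j \succeq t_j$ for all regarded $j$.
\item[(C-strict)] $\vdash s \succ t$ if $\vdash s \gg t$ and $\pi(s) \supseteq \pi(t)$.
\item[(C-path)] Let $s$ be rigid and headed by a function symbol. Then $\vdash s \gg t$ if $t$ is an $L$-term, or if this follows by (Select), (Appl), (Copy) or (Lex) with the comparisons in the premises read as judgments.
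\item[(C-entry)] $\vdash s \gtrdot t$ if $\vdash s \succ t$; or $\vdash s \gg t$ and $\lev(t) \leq \lev(s)$; or $t = t'\ u$ with $\vdash s \succeq t'$ or $\vdash s \gtrdot t'$.
\end{description}
Every premise compares a subterm of $s$ with a subterm of $t$, counting partial applications as subterms. So a judgment can be checked with quadratically many entailment queries.

\subsection{Coverage}

\begin{theorem}\label{thm:constrained}
Each derivable judgment $\vdash s \mathrel{R} t$ is covered by the relation $R$ of Section~\ref{sec:unconstrained}. The judgments for $\succeq$ and $\succ$ form a constrained reduction pair, which is strongly monotonic if the filter is full.
\end{theorem}

\begin{proof}
A calculation at the root replaces a base-type term, headed by a symbol that is not a value, by a value. This is a decrease by (Copy), so ${\to_\kappa} \subseteq {\succeq}$ by monotonicity. As calculation is confluent, we have
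\begin{equation}\label{eq:calc}
\hat{t}_0\ \hat{t}_1 \cdots \hat{t}_m \succeq \hat{t} \qquad \text{whenever } t = t_0\ t_1 \cdots t_m.
\end{equation}
Calculation never erases a non-theory symbol. So for a rigid term $s = a\ s_1 \cdots s_n$ we even have $\hat{s} = \hat{a}\ \hat{s}_1 \cdots \hat{s}_n$. By Lemma~\ref{lem:twoways}(3) and Theorem~\ref{thm:order}, all four relations are preserved when the right-hand side is decreased by $\succeq$. We now use induction on the derivation.
\begin{itemize}
\item (C-theory) Both $\hat{s}$ and $\hat{t}$ are values, and we use (Copy) or reflexivity.
\item (C-weak) Either $\hat{s} = \hat{t}$, or the induction hypothesis applies.
\item (C-args) If the heads are the same variable, all arguments decrease weakly, and we use monotonicity and (\ref{eq:calc}). If they are symbols, they are related by $\approx$. Exchanging arguments that are not regarded does not change the diagrams, so we conclude in the same way.
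\item (C-strict) The term $s$ is rigid and headed by a symbol, so $\pi(\hat{s}) = \pi(s)$. Also $\pi(\hat{t}) \subseteq \pi(t)$. Indeed, both sets are empty at base type, a variable head regards everything, and a symbol-headed term of arrow type keeps its head and its number of arguments.
\item (C-path) If $t$ is an $L$-term, then $\hat{t}$ is a value and the head of $s$ is not, so (Copy) applies. Otherwise we apply the corresponding part of Lemma~\ref{lem:rules} to $\hat{s}$, followed by (\ref{eq:calc}).
\item (C-entry) The first two cases follow from (Entry). In the third, $e(\hat{s}) \geq e(\hat{t'}) > e(\hat{t'}\ \hat{u}) \geq e(\hat{t})$ by (Entry) and (\ref{eq:calc}).
\end{itemize}
The remaining requirements on $(\succeq,\succ)$ are given by Theorems~\ref{thm:order} and~\ref{thm:wellfounded}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ben:21}
A.~Bentkamp. The embedding path order for lambda-free higher-order terms. \emph{Journal of Applied Logics}, 8(10), 2021.

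\bibitem{bha:reg:20}
A.~Bhayat and G.~Reger. A Knuth-Bendix-like ordering for orienting combinator equations. In \emph{Proc.\ IJCAR}, 2020.

\bibitem{bla:jou:rub:06}
F.~Blanqui, J.-P.~Jouannaud, and A.~Rubio. Higher-order termination: from Kruskal to computability. In \emph{Proc.\ LPAR}, 2006. arXiv:cs/0609039.

\bibitem{bla:jou:rub:15}
F.~Blanqui, J.-P.~Jouannaud, and A.~Rubio. The computability path ordering. \emph{Logical Methods in Computer Science}, 11(4:3), 2015.

\bibitem{der:82}
N.~Dershowitz. Orderings for term-rewriting systems. \emph{Theoretical Computer Science}, 17(3), 1982.

\bibitem{dus:mil:41}
B.~Dushnik and E.~W.~Miller. Partially ordered sets. \emph{American Journal of Mathematics}, 63(3), 1941.

\bibitem{gan:80}
R.~O.~Gandy. Proofs of strong normalization. In \emph{To H.~B.~Curry: Essays on Combinatory Logic, Lambda Calculus and Formalism}. Academic Press, 1980.

\bibitem{guo:kop:24}
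L.~Guo and C.~Kop. Higher-order LCTRSs and their termination. In \emph{Proc.\ ESOP}, 2024.

\bibitem{hir:26}
N.~Hirokawa, T.~Saito, T.~Tanaka, and W.~Yachi. An applicative multiset path order (extended version). arXiv:2610.02973, 2026.

\bibitem{how:70}
W.~A.~Howard. Assignment of ordinals to terms for primitive recursive functionals of finite type. In \emph{Intuitionism and Proof Theory}. North-Holland, 1970.

\bibitem{jou:rub:99}
J.-P.~Jouannaud and A.~Rubio. The higher-order recursive path ordering. In \emph{Proc.\ LICS}, 1999.

\bibitem{kam:lev:80}
S.~Kamin and J.-J.~L\'evy. Attempts for generalizing the recursive path orderings. Unpublished note, 1980.

\bibitem{kop:24}
C.~Kop. A weakly monotonic, logically constrained, HORPO-variant. arXiv:2406.18493, 2024.

\bibitem{kru:60}
J.~B.~Kruskal. Well-quasi-ordering, the tree theorem, and Vazsonyi's conjecture. \emph{Transactions of the AMS}, 95, 1960.

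\bibitem{mar:94}
A.~Marcone. Foundations of BQO theory. \emph{Transactions of the AMS}, 345, 1994.

\bibitem{nas:63}
C.~St.~J.~A.~Nash-Williams. On well-quasi-ordering finite trees. \emph{Proceedings of the Cambridge Philosophical Society}, 59, 1963.

\bibitem{nas:65}
C.~St.~J.~A.~Nash-Williams. On well-quasi-ordering infinite trees. \emph{Proceedings of the Cambridge Philosophical Society}, 61, 1965.

\bibitem{oga:95}
M.~Ogawa. Simple gap termination for term graph rewriting systems. In \emph{Theory of Rewriting Systems and Its Applications}, RIMS K\^oky\^uroku 918, 1995.

\bibitem{oka:tak:19}
M.~Okada and Y.~Takahashi. On quasi ordinal diagram systems. arXiv:1902.02012, 2019.

\bibitem{oka:tak:87}
M.~Okada and G.~Takeuti. On the theory of quasi-ordinal diagrams. In \emph{Logic and Combinatorics}, Contemporary Mathematics 65. AMS, 1987.

\bibitem{sim:85}
S.~G.~Simpson. Nonprovability of certain combinatorial properties of finite trees. In \emph{Harvey Friedman's Research on the Foundations of Mathematics}. North-Holland, 1985.

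\bibitem{tak:57}
G.~Takeuti. Ordinal diagrams. \emph{Journal of the Mathematical Society of Japan}, 9, 1957.

\end{thebibliography}
\end{document}
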